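# A SHORT PROOF OF THE CHARACTERIZATION OF AMP ESSENTIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

Andersson and Perlman proved that the essential graph of an Andersson–Madigan–Perlman (AMP) Markov equivalence class of finite chain graphs is a chain graph belonging to that class, and they characterized essential graphs by three graphical conditions. Both theorems are obtained here from one short argument. A chain graph that meets the conditions is shown directly to be the essential graph of its class, and an extremal choice shows that every class contains such a graph. The absence of semi-directed cycles, which was the longest part of the original proof, then needs no separate argument. The only results assumed are the triplex criterion for AMP Markov equivalence and the existence of perfect orientations of chordal graphs.

**1. Introduction.** A chain graph (CG) is a graph with lines and arrows but no semi-directed cycle. Under the AMP Markov property [2], each CG specifies a statistical model, and many CGs may specify the same one. It is therefore useful to have a canonical member of each Markov equivalence class $\mathcal G$. The *AMP essential graph* $\mathcal G^*$, which extends the essential graph of an acyclic directed graph (ADG) [1], has the arrow $a\to b$ when some member of $\mathcal G$ has this arrow and no member has its reverse. Its other edges are lines.

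This definition treats each edge separately, so it is not evident that $\mathcal G^*$ is a CG. Andersson and Perlman [3] proved that it is, and that $\mathcal G^*\in\mathcal G$ (their Theorem 3.2). They went on to characterize essential graphs by three conditions (their Theorem 5.1): the graph is a CG (G1), its strong chain components have a certain property S (G2), and its arrows are well protected (G3). Their proof of the first theorem uses eleven lemmas, a quotient of $\mathcal G^*$, and a study of shortest semi-directed cycles in both $\mathcal G^*$ and the quotient. The second theorem depends on the first and on two further reorientation arguments (their Propositions 4.1 and 4.3).

Sonntag and Peña [10] later constructed $\mathcal G^*$ by applying orientation rules to the skeleton. In that line of work, semi-directed cycles are excluded by a case analysis of the order in which the rules are applied; see [6, 7].

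Our approach is closer to that of Studený [11] and Roverato [8], who obtained the ADG essential graph as the largest equivalent CG without flags by *legal merging* of chain components. For general AMP classes, Roverato and Studený [9] used operations on components to reach the *largest deflagged graph*, which can differ from $\mathcal G^*$. Sonntag and Peña [10] studied *feasible splits and mergings*, and showed that a CG admitting no feasible split has only the lines common to its class. The two operations used below are of these known kinds.

The simplification comes from the order of the argument. We never examine $\mathcal G^*$ until it has been identified with a member of $\mathcal G$. We prove instead that

1. any member of $\mathcal G$ satisfying G2 and G3 equals $\mathcal G^*$;
2. some members of $\mathcal G$ satisfy G2, and any one of these with the most lines also satisfies G3.

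The first statement is the "if" half of the characterization. Its proof in [3] relies on knowing that $\mathcal G^*\in\mathcal G$, and Lemmas 4.1 and 4.2 below remove that reliance. The second holds because an arrow that is not well protected permits a merging that preserves G2 (Lemma 4.3).

Section 2 fixes the terminology. Lines are treated in Section 3 and arrows in Section 4. Both theorems of Andersson and Perlman are deduced in Section 5 (Theorem 5.1). No result of [3] is assumed.

**2. Graphical terminology.** All graphs are finite and have no loops. Two adjacent vertices are joined by exactly one edge, either a line $a-b$ or an arrow. The notation $a\Rightarrow b$ means that $a\to b$ or $a-b$. The *skeleton* of a graph is obtained by turning its arrows into lines, and $G_X$ is the subgraph of $G$ induced by $X$. The sets $\mathrm{pa}(X)$ of *parents* and $\mathrm{nb}(X)$ of *neighbors* of $X$ consist of the vertices $v\notin X$ with $v\to x$, respectively $v-x$, for some $x\in X$. The set $X$ is *complete* if its vertices are pairwise adjacent, and *connected* if any two of them are joined by a path of lines within $X$.

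A cycle $v_0\Rightarrow v_1\Rightarrow\cdots\Rightarrow v_k=v_0$ is *semi-directed* if it contains an arrow. The *chain components* of a CG are its maximal connected sets. A *height function* for a graph is a real function $h$ on its vertices with $h(a)=h(b)$ for every line $a-b$ and $h(a)<h(b)$ for every arrow $a\to b$. A graph is a CG iff it has a height function: such a function excludes semi-directed cycles, and conversely the chain components of a CG can be numbered so that the numbers increase along arrows. In particular, no arrow has both ends in one chain component.

Three facts hold in every CG.

(F1) If $a\Rightarrow b\Rightarrow c$, at least one of these edges is an arrow, and $a,c$ are adjacent, then $a\to c$.

(F2) If $X$ is connected and $v\notin X$, then the edges between $v$ and $X$ are all lines, all arrows into $X$, or all arrows into $v$.

These two follow by comparing heights. To state the third, call $(a,b,c)$ an *unshielded triple* if $a$ and $c$ are distinct, nonadjacent, and both adjacent to $b$. It is a *triplex*, with center $b$, if $a\Rightarrow b\Leftarrow c$ and at least one of the two edges is an arrow. Up to symmetry, a triplex is an *immorality* $a\to b\leftarrow c$ or a *flag* $a\to b-c$.

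(F3) If no flag has its line in the chain component $\xi$, then all vertices of $\xi$ have the same parents.

Indeed, $t\to u-v$ with $u,v\in\xi$ then forces $t$ to be adjacent to $v$, so $t\to v$ by (F1).

A *chordless cycle* is an induced cycle of length at least four, and an undirected graph without one is *chordal*. We assume the following two standard results, both of which are also assumed in [3].

THEOREM 2.1 ([2], Theorem 5). *CGs on a common vertex set are AMP Markov equivalent exactly when their skeletons agree and their triplexes agree.*

THEOREM 2.2 (Maximum cardinality search; [4, 12]). *If $a$ is a vertex of a chordal undirected graph, then the graph has an acyclic orientation without immoralities in which $a$ has no parents.*

DEFINITION 2.1. Let $\mathcal G$ be an AMP Markov equivalence class. Its *essential graph* $\mathcal G^*$ has the skeleton common to the members of $\mathcal G$. An edge of $\mathcal G^*$ is the arrow $a\to b$ if some member contains $a\to b$ and none contains $a\leftarrow b$. Every remaining edge is a line.

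**3. Lines of equivalent chain graphs.** In this section $G$ is a CG, $\mathcal G$ is its class, and $\xi$ is a chain component of $G$. Parents and neighbors refer to $G$ unless stated otherwise.

Let $K$ be a CG with skeleton $G_\xi$, and let $G[K]$ be the result of substituting $K$ for $G_\xi$ in $G$. Call $K$ *admissible* if it has no triplex, and has no arrow $u\to v$ for which $G$ has a flag $t\to u-v$.

LEMMA 3.1. (a) *If $H\in\mathcal G$, then $H_\xi$ is admissible.*

(b) *If $K$ is admissible, then $G[K]\in\mathcal G$.*

PROOF. (a) Since $G_\xi$ has no triplex, neither has $H_\xi$. A flag $t\to u-v$ of $G$ is a triplex of $H$, so $u\Leftarrow v$ in $H$.

(b) Take height functions $h$ for $G$ and $k$ for $K$, and put $k=0$ outside $\xi$. For small $\varepsilon>0$, $h+\varepsilon k$ is a height function for $G[K]$, which is therefore a CG.

Consider an unshielded triple $(a,b,c)$. If neither of its edges lies within $\xi$, it is unchanged. If both do, it is a triplex in neither graph. Otherwise we may suppose that $b,c\in\xi$ and $a\notin\xi$. If $a\leftarrow b$, the triple is a triplex in neither graph. If $a\to b$, it is a flag of $G$, so $b\Leftarrow c$ in $K$ and it is a triplex in both. Now apply Theorem 2.1. □

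DEFINITION 3.1. The component $\xi$ is *strong* if $G_\xi$ has a chordless cycle or some flag of $G$ has its line in $\xi$. Otherwise it is *weak*.

This is Definition 5.1 of [3] (see Remark 5.1 below), except that we count singletons among the weak components.

DEFINITION 3.2. A nonempty connected set $\kappa\subsetneq\xi$ is *detachable* if, with $\alpha=\mathrm{nb}(\kappa)$,

(D1) $\alpha$ is complete;

(D2) every vertex of $\alpha$ is adjacent to every vertex of $\kappa$;

(D3) every parent of $\alpha$ is a parent of every vertex of $\kappa$.

To *detach* $\kappa$ is to turn all lines between $\alpha$ and $\kappa$ into arrows pointing into $\kappa$. There is at least one such line, since $\xi$ is connected. The component $\xi$ has *property* S if it has no detachable subset.

REMARK 3.1. This agrees with both forms, S and S′, of the property in [3]. Write $\mathrm{cnb}(X)$ and $\mathrm{cpa}(X)$ for the sets of common neighbors and common parents of the vertices of $X$. Each form requires that

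$$\mathrm{nb}(\kappa)\setminus\alpha\ne\varnothing\quad\text{or}\quad\mathrm{pa}(\alpha)\setminus\mathrm{cpa}(\kappa)\ne\varnothing \tag{3.1}$$

for certain pairs of nonempty sets $\alpha,\kappa\subsetneq\xi$ with $\alpha$ complete and $\kappa$ connected. In S these are the pairs for which $\kappa$ is a connected component of $G_{\mathrm{cnb}(\alpha)}$. In S′ they are the pairs with $\alpha=\mathrm{cnb}(\kappa)$. For either kind $\alpha\subseteq\mathrm{cnb}(\kappa)$, so if (3.1) fails, then $\alpha=\mathrm{nb}(\kappa)$ and $\kappa$ is detachable. Conversely, if $\kappa$ is detachable, then the pair $(\mathrm{nb}(\kappa),\kappa)$ is of both kinds and violates (3.1).

The next lemma follows the ideas of Lemma 5.2 of [3] and of parts (a) and (b) of the proof of Theorem 5.1 there.

LEMMA 3.2. (a) *If $\xi$ is weak, then each of its lines occurs with each orientation in some member of $\mathcal G$.*

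(b) *Detaching a detachable subset of $\xi$ gives a member of $\mathcal G$.*

(c) *If $\xi$ has property* S, *then $H_\xi=G_\xi$ for every $H\in\mathcal G$.*

PROOF. (a) Given $a-b$ in $\xi$, orient $G_\xi$ by Theorem 2.2 so that $a$ has no parents. The result $K$ is admissible, because no flag of $G$ has its line in $\xi$. Thus $G[K]\in\mathcal G$ contains $a\to b$. The same applies with $a$ and $b$ interchanged.

(b) Let $K$ be the graph on $\xi$ after $\kappa$ is detached. The indicator of $\kappa$ is a height function for $K$. A triplex of $K$ would have its center in $\kappa$, one end in $\alpha$, and the other end in $\alpha\cup\kappa$. But such ends are adjacent by (D1) and (D2). By (D3), $G$ has no flag $t\to u-v$ with $u\in\alpha$ and $v\in\kappa$. Hence $K$ is admissible, and $G[K]\in\mathcal G$.

(c) Suppose that the admissible graph $K=H_\xi$ has an arrow. Let $\kappa$ be a chain component of $K$ of greatest height. Then $\kappa\ne\xi$, and every edge of $K$ between $\kappa$ and $\xi\setminus\kappa$ points into $\kappa$. So $\alpha=\mathrm{nb}(\kappa)$ is the set of parents of $\kappa$ in $K$.

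As $K$ has no flag, (F3) gives $u\to v$ in $K$ for all $u\in\alpha$ and $v\in\kappa$. This yields (D2), and also (D1) because $K$ has no immorality. If $t\to u$ in $G$ with $u\in\alpha$, and $v\in\kappa$, then $t\to u-v$ is not a flag of $G$, by admissibility. Hence $t\to v$ in $G$ by (F1), which is (D3). Thus $\kappa$ is detachable, contrary to property S. □

**4. Arrows of equivalent chain graphs.** Write $c\overset{\mathrm s}{-}d$ for a line in a strong component.

DEFINITION 4.1 ([3], Definition 5.2). An arrow $a\to b$ of a CG is *well protected* if there are further vertices forming one of these configurations:

(i) $c\to a$, with $c,b$ nonadjacent;

(ii) $c\to b$, with $c,a$ nonadjacent;

(iii) $a\to c\to b$;

(iv) $a-c\to b$ and $a-d\to b$, with $c,d$ distinct and nonadjacent;

(v) $c\overset{\mathrm s}{-}a$ and $c\to b$;

(vi) $c\overset{\mathrm s}{-}a$, with $c,b$ nonadjacent;

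(vii) $b\overset{\mathrm s}{-}c$, with $a,c$ nonadjacent;

(viii) $b\overset{\mathrm s}{-}c$ and $a\to c$.

Every vertex of a strong component has a neighbor. By (F1), therefore, one of (v)–(viii) occurs iff $a$ or $b$ lies in a strong component.

The three conditions of Andersson and Perlman on a graph $G$ can now be stated.

G1: $G$ is a CG.

G2: Every strong component of $G$ has property S.

G3: Every arrow of $G$ is well protected.

We say that an arrow $a\to b$ of $G$ is *reversed* in $H$ if $H$ contains $a\leftarrow b$.

LEMMA 4.1. *Let $G\in\mathcal G$ satisfy* G2. *An arrow of $G$ with an end in a strong component is not reversed in any $H\in\mathcal G$.*

PROOF. Suppose that an arrow between a strong component $\sigma$ and a vertex $v\notin\sigma$ is reversed in $H$. By Lemma 3.2(c), $H_\sigma=G_\sigma$. By (F2), we can label the two graphs $G,H$ as $H_1,H_2$ so that all edges between $v$ and $\sigma$ point into $\sigma$ in $H_1$ and into $v$ in $H_2$. Observe that

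($*$) if $s\in\sigma$ is adjacent to $v$, and $x\Rightarrow s$ in both graphs, then $x$ is adjacent to $v$.

Indeed, $x\ne v$ because $s\to v$ in $H_2$. If $x$ and $v$ were nonadjacent, then $(x,s,v)$ would be a triplex of $H_1$ but not of $H_2$.

Applying ($*$) along the lines of $\sigma$ shows that $v$ is adjacent to every vertex of $\sigma$. Since $\sigma$ is strong, there is an unshielded triple $(x,s,t)$ with $s,t\in\sigma$ and $x\Rightarrow s$ in both graphs: take three consecutive vertices of a chordless cycle in $\sigma$, or else a flag $x\to s-t$ of $G$, which is a triplex of both graphs. By ($*$), $x$ is adjacent to $v$. In $H_2$ we have $x\Rightarrow s\to v$, so $x\to v$ by (F1). Thus $x\to v\leftarrow t$ is a triplex of $H_2$. It is not a triplex of $H_1$, where $v\to t$, and this is a contradiction. □

The remaining arrows are handled by an extremal choice familiar from the ADG case [1, 5]. Part (c) of the proof of Theorem 5.1 in [3] uses such a choice to compare $G$ with $\mathcal G^*$. Here the comparison is with an arbitrary member of $\mathcal G$.

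LEMMA 4.2. *Let $G\in\mathcal G$ satisfy* G2 *and* G3. *Then no arrow of $G$ is reversed in any $H\in\mathcal G$.*

PROOF. Suppose that some arrows are reversed in $H$, and let $h$ be a height function for $G$. Among these arrows choose $a\to b$ with $h(b)$ least and, subject to this, with $h(a)$ greatest. By G3 and Lemma 4.1, it occurs in $G$ in one of the configurations (i)–(iv).

(i) The arrow $c\to a$ is not reversed, since $h(a)<h(b)$. So $c\Rightarrow a\leftarrow b$ is a triplex of $H$ but not of $G$.

(ii) The triple $(a,b,c)$ is a triplex of $G$ but not of $H$.

(iii) Since $h(a)<h(c)<h(b)$, neither $a\to c$ nor $c\to b$ is reversed. So $a\Rightarrow c\Rightarrow b\to a$ is a semi-directed cycle in $H$.

(iv) The triplex $(c,b,d)$ gives $c\Rightarrow b\Leftarrow d$ in $H$. Since $b\to a$ in $H$, (F1) gives $c\to a\leftarrow d$, a triplex of $H$ but not of $G$.

Each case is impossible. □

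The last lemma shows that a failure of G3 permits a legal merging, in the sense of [8, 11], of two weak components. The set $\theta$ in its proof also appears in the proof of Proposition 4.3 of [3].

LEMMA 4.3. *Let $G\in\mathcal G$ satisfy* G2, *and suppose that its arrow $a\to b$ is not well protected. Let $A$ and $B$ be the chain components containing $a$ and $b$, and form $G'$ by turning all arrows from $A$ to $B$ into lines. Then $G'\in\mathcal G$, and $G'$ satisfies* G2.

PROOF. Both $A$ and $B$ are weak. By (F3), each vertex of $A$ has parent set $\mathrm{pa}(A)$ in $G$, and each vertex of $B$ has parent set $\mathrm{pa}(B)$. Put $\theta=\mathrm{pa}(B)\cap A$, so that $a\in\theta$. We claim that

$$\mathrm{pa}(B)=\mathrm{pa}(A)\cup\theta\quad\text{and}\quad\theta\text{ is complete.} \tag{4.1}$$

A parent of $a$ is adjacent to $b$ because (i) does not occur, and so is a parent of $b$ by (F1). A parent $c\ne a$ of $b$ is adjacent to $a$ because (ii) does not occur, and $c\Rightarrow a$ because (iii) does not occur. This proves the equality, and shows that every vertex of $\theta\setminus\{a\}$ is a neighbor of $a$. Any two such vertices are adjacent because (iv) does not occur. Hence (4.1) holds.

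Take a height function $h$ for $G$ and lower its value on $B$ to $h(a)$. By (4.1), every arrow of $G'$ into $B$ comes from $\mathrm{pa}(A)$, so the result is a height function for $G'$. Thus $G'$ is a CG. The set $A\cup B$ is one of its chain components, and all vertices of this component have parent set $\mathrm{pa}(A)$. In $G'$ the neighbors of $B$ form the complete set $\theta$, and each is adjacent to all of $B$. So $B$ is detachable in $G'$, and detaching it gives $G$. Lemma 3.2(b), applied to $G'$, shows that $G'\in\mathcal G$.

The new component $A\cup B$ is weak. It contains the line of no flag, since its vertices have the same parents. A chordless cycle in it could not lie within $A$ or within $B$, so would have consecutive vertices $x,y,z$ with $x\in A$ and $y\in B$. But then $x\in\theta$ and $z\in\theta\cup B$, so $x-z$ is a chord.

Every other component keeps its lines and its incoming arrows. These determine whether it is strong and whether it has property S. Hence $G'$ satisfies G2. □

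**5. Characterization of AMP essential graphs.** The two theorems of Andersson and Perlman now follow together.

THEOREM 5.1 ([3], Theorems 3.2 and 5.1). (a) *For every AMP Markov equivalence class $\mathcal G$, the essential graph $\mathcal G^*$ is a CG and belongs to $\mathcal G$. In particular, distinct classes have distinct essential graphs.*

(b) *A graph is the essential graph of some AMP Markov equivalence class iff it satisfies* G1, G2 *and* G3.

PROOF. Suppose first that $G$ satisfies G1–G3, and let $\mathcal G$ be its class. By Lemma 4.2, every arrow of $G$ is an arrow of $\mathcal G^*$. A line in a weak component occurs with both orientations in $\mathcal G$, by Lemma 3.2(a). A line in a strong component is a line in every member of $\mathcal G$, by G2 and Lemma 3.2(c). In both cases it is a line of $\mathcal G^*$. Hence $G=\mathcal G^*$, which proves "if" in (b).

Now let $\mathcal G$ be any class. By Lemma 3.2(b), a member with the fewest lines has no detachable set, and so satisfies G2. Among all members satisfying G2, choose $G$ with the most lines. By Lemma 4.3, $G$ satisfies G3. The preceding paragraph then gives $G=\mathcal G^*$. Thus $\mathcal G^*$ belongs to $\mathcal G$ and satisfies G1–G3, which proves (a) and "only if" in (b). □

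REMARK 5.1. Definition 5.1 of [3] speaks of a chordless undirected cycle or flag in the graph on $\xi\cup\mathrm{pa}(\xi)$. Its lines are to be understood as lying in $\xi$, as they do in the proof of Proposition 4.1 there, and Definition 3.1 makes this explicit. The convention is needed. Take an undirected chordless 4-cycle, a separate line $x-y$, and arrows from every vertex of the cycle to both $x$ and $y$. This graph is essential, yet $\{y\}$ is detachable, so the cycle among the parents must not make $\{x,y\}$ strong.

**6. Further consequences.** The proof also identifies the lines shared by all members of $\mathcal G$: they are exactly the lines in the strong components of $\mathcal G^*$. So the two meanings of "strong line" in [3], one defined through the class and the other through the graph, coincide for $\mathcal G^*$. This recovers Proposition 4.3 of [3], and Proposition 4.1 apart from its supplementary assertion about biflags, which the characterization does not require.

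The two extremal choices in the proof can be replaced by a construction. Start from any member of $\mathcal G$ and detach subsets of strong components until G2 holds. Then merge components as in Lemma 4.3 until G3 holds. The number of lines decreases at each step of the first stage and increases at each step of the second, so both stages end. Whatever choices are made, the result is $\mathcal G^*$. In particular, $\mathcal G^*$ is the largest member of $\mathcal G$ satisfying G2, in the sense that it arises from every other such member by turning arrows into lines. This is an analogue, for arbitrary AMP classes, of the description of the ADG essential graph in [8, 11].
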